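\documentclass[11pt,reqno]{article}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}

\title{One Round or a Square-Root Law: the Equilibrium Iteration for $\alpha$-Maxmin Stopping on a Bounded Interval under Fixed Nondegenerate Priors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For the stopping of a one-dimensional diffusion under an $\alpha$-maxmin preference, Huang and Yu showed that a fixed-point iteration leads from any policy to an equilibrium. We determine how fast it does so. We assume that the priors are the same at all states, uniformly Lipschitz and uniformly nondegenerate, that the payoff is continuous, and that the initial policy stops outside a compact interval. There are then exactly two regimes. One round always suffices if there is no ambiguity, if $\alpha=0$, or if $\alpha=1$ and the priors satisfy an explicit weak form of rectangularity. In {\it every} other model, a positive sequence arises, for some payoff, as the sequence of largest gains from deviation along the iteration if and only if its square roots are summable. For payoffs bounded by one, the worst-case number of rounds needed for an $\eps$-equilibrium is then of exact order $\eps^{-1/2}$. In dimension two and higher, an example with one uncertain volatility produces every positive sequence tending to zero.
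\end{abstract}

\section{Introduction}
An agent who cannot commit has to anticipate his future selves, who in turn anticipate theirs. The iterative approach to time-inconsistent stopping models this reasoning one level at a time, and obtains an equilibrium in the limit. This paper asks {\it how many} levels are needed when the inconsistency comes from model ambiguity.

We work in the framework of \cite{HY}. Given a set $\mathcal P$ of priors and a level $\alpha\in[0,1]$ of ambiguity aversion, the agent evaluates a stopping time $\tau$ by the $\alpha$-maxmin criterion of \cite{GMM},
\begin{equation}\label{obj}
\alpha\inf_{\mathbb P\in\mathcal P}\E^{\mathbb P}[e^{-r\tau}g(X_\tau)]+(1-\alpha)\sup_{\mathbb P\in\mathcal P}\E^{\mathbb P}[e^{-r\tau}g(X_\tau)].
\end{equation}
For $\alpha=1$ and rectangular priors the criterion is time-consistent \citep{ES}. For intermediate $\alpha$, rectangularity is not enough \citep{BLR}. Huang and Yu dispense with rectangularity and iterate the best-response operator $\Theta$ on stopping regions. Their Theorem 3.1 states that, for one-dimensional diffusions with uniformly Lipschitz coefficients and a continuous payoff whose discounted value vanishes at infinite time, $R_n=\Theta^n(R_0)$ increases to an equilibrium. It gives no rate.

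The iteration originates in \cite{HN}, and was developed in \cite{HZ} and \cite{HNZ}. These papers prove convergence and compute examples, in some of which a single level of reasoning is enough. Other iterative constructions appear in \cite{CL} and, recently, in \cite{WZ}. For entropy-regularized time-inconsistent {\it control}, \cite{HYZ} prove that policy iteration converges exponentially fast. We know of no published general estimate, from above or below, of the speed of $\Theta$ under model ambiguity.

We measure speed by the {\it residual} $\eps_n$, the most that any self gains by deviating from $R_n$. Suppose that the priors do not depend on the state, are uniformly Lipschitz, and are uniformly nondegenerate on a compact interval outside which $R_0$ stops. For continuous payoffs, we prove the following.
\begin{itemize}
\item[(i)] The residuals always satisfy $\sum_n\sqrt{\eps_n}\le C\sqrt{\|g\|}$. The constant depends neither on $R_0$ nor on the modulus of continuity of $g$.
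\item[(ii)] For $0<\alpha<1$, {\it any} ambiguity on the interval makes this bound exact. Every positive sequence with summable square roots is, term by term, the residual sequence of some Lipschitz payoff. Thus the theorem of Huang and Yu cannot be improved to finite termination, to a geometric rate, or even to $\eps_n=O(n^{-2-\gamma})$ with $\gamma>0$, in any one of these models.
\item[(iii)] For $\alpha=0$, one round suffices. For $\alpha=1$, one round suffices for all payoffs and initial policies precisely when the priors are {\it exit-rectangular} (Definition~\ref{def:rect}). Otherwise the conclusion of (ii) holds in full. No model has an intermediate worst-case speed.
\end{itemize}
The bound in (i) is one-dimensional. In every dimension $d\ge2$, for $0<\alpha<1$ and a Brownian motion with one uncertain volatility, all positive sequences tending to zero occur.

The exponent has a simple source. When a round moves the stopping boundary by $h$, the continuation value at distance $h'$ from the new boundary changes by $O(hh')$. Since the boundary can only travel a finite distance, one expects $\sqrt{\eps_n}$ to be summable. For (i), we must also control continuation regions that split repeatedly. For (ii) and (iii), we must show that the change is a loss of order exactly $hh'$, although the extremal priors vary from point to point. Statement (ii) is in the spirit of Bernstein's lethargy theorem, and of the prescription of GMRES residuals by \cite{GPS}.

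Section~\ref{sec:setup} describes the model, and Section~\ref{sec:speed} proves (i)--(iii), which are collected in Theorem~\ref{thm:main}. Section~\ref{sec:options} applies them to real options. Section~\ref{sec:dim} gives the multi-dimensional example. Appendix~\ref{app} characterizes exit-rectangularity.

\section{The Set-up}\label{sec:setup}
Let $I$ be an open interval containing $[0,1]$. After an affine change of variable, any compact subinterval of the state space can play the role of $[0,1]$. Fix $r>0$, $\alpha\in[0,1]$, and a nonempty set $\Pi$ of pairs $(b,\sigma)$ of functions on $I$. Each pair defines a prior through
\[
dX_t=b(X_t)\,dt+\sigma(X_t)\,dW_t,\qquad X_0=x.
\]
The next assumption is in force throughout Sections~\ref{sec:setup} and~\ref{sec:speed}.

\begin{assumption}\label{ass}
The same set $\Pi$ is used at every state. Its members have common Lipschitz and linear growth constants, satisfy $\sigma^2>0$ on $I$, and $\inf_{(b,\sigma)\in\Pi}\min_{[0,1]}\sigma^2>0$.
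\end{assumption}

These models form a subclass of the class $\mathcal A^\infty$ of \cite{HY}. Our lower bounds therefore apply to that class. Our upper bound is not claimed for state-dependent or degenerating priors.

\subsection{The Iteration and Its Residuals}
A {\it payoff} is a continuous function $g:I\to\R$, and $\|g\|:=\max_{[0,1]}|g|$. A {\it policy} is a Borel set $R$ with $I\setminus(0,1)\subseteq R\subseteq I$. For a bounded family $(\xi_\theta)$ indexed by the priors, write
\[
F(\xi_\theta):=\alpha\inf_\theta\xi_\theta+(1-\alpha)\sup_\theta\xi_\theta.
\]
The map $F$ is monotone and $1$-Lipschitz for the supremum norm, and $F(c+t\xi_\theta)=c+tF(\xi_\theta)$ for $t\ge0$. With $\rho_R:=\inf\{t>0:X_t\in R\}$, define
\begin{align}
J(x,R)&:=F\big(\E^x_\theta[e^{-r\rho_R}g(X_{\rho_R})]\big),\label{J}\\
\Theta(R)&:=\{g>J(\cdot,R)\}\cup\big(R\cap\{g=J(\cdot,R)\}\big).\label{Theta}
\end{align}
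An {\it equilibrium} is a fixed point of $\Theta$. A nondegenerate one-dimensional diffusion visits both sides of its starting point at once. Hence $\rho_R=\rho_{\overline R}$ a.s., $J(\cdot,R)=g$ on $\overline R$, and
\[
\Theta(R)=R\cup\{g>J(\cdot,R)\};
\]
see Remark 3.3 and Proposition 3.1 of \cite{HY}.

\begin{definition}
Given a payoff $g$ and a policy $R_0$, set $R_n:=\Theta^n(R_0)$ and $R_*:=\bigcup_nR_n$. The residuals are
\begin{equation}\label{res}
\eps_n:=\sup_{x}\big(g(x)-J(x,R_n)\big)\ge0,\qquad n\ge0.
\end{equation}
\end{definition}

Thus $R_n$ is an equilibrium if and only if $\eps_n=0$. We call it an {\it $\eps$-equilibrium} if $\eps_n\le\eps$, following the $\eps$-mild equilibria that \cite{BWZ} use under non-exponential discounting.

\subsection{Reduction to Boundary Value Problems}
Identify a prior with the pair $\theta=(\beta_\theta,\lambda_\theta):=(-2b/\sigma^2,\,2r/\sigma^2)$ of functions on $[0,1]$, and let $\K$ be the uniform closure of the set of these pairs. By Assumption~\ref{ass}, some $M\ge1$ bounds all these functions and their Lipschitz constants. Hence $\K$ is compact. It is a singleton exactly when there is no ambiguity on $[0,1]$. Consider the equation
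\begin{equation}\label{ode}
u''=\beta_\theta u'+\lambda_\theta u.
\end{equation}
We write $u[x,y]$ and $u[x,y,z]$ for divided differences, with $u[x,x]=u'(x)$.

\begin{lemma}\label{lem:ode}
Let $[p,q]\subseteq[0,1]$, $t:=q-p>0$ and $z\in C^2([p,q])$. Let $\beta,\lambda$ be measurable, with $|\beta|\le M$ and $0\le\lambda\le M$.
\begin{itemize}
\item[(i)] If $z''\ge\beta z'+\lambda z$, then $z\le\max\{z(p),z(q),0\}$. If also $z(p)=0\le z'(p)$, then $z'\ge e^{-M}z'(p)$. The mirror statement holds at $q$.
\item[(ii)] If $z''=\beta z'+\lambda z$, then $|z'|\le e^{Mt}\big(|z[p,q]|+Mt\,(|z(p)|\vee|z(q)|)\big)$.
\item[(iii)] There is $L=L(M)\ge1$ such that, if $z$ solves \eqref{ode} for some $\theta\in\K$, then $|z'|$, $|z''|$ and the Lipschitz constant of $z''$ are at most $L\big((|z(p)|\vee|z(q)|)+|z[p,q]|\big)$.
\end{itemize}
\end{lemma}

\begin{proof}
The first claim is the weak maximum principle. For the second, comparison for the cooperative linear system in $(z,z')$ gives $z,z'\ge0$, so $z''\ge-Mz'$. For (ii), apply Gronwall's inequality from a point where $z'=z[p,q]$, bounding $|z|$ by (i). Part (iii) follows from (ii) and the equation.
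\end{proof}

A {\it configuration} is an interval $G=(p,q)\subseteq(0,1)$ together with boundary values $A$ at $p$ and $B$ at $q$. We denote by $u_\theta$ the solution of \eqref{ode} with these boundary values, and call $f:=F(u_\theta)$ the {\it value} of the configuration. The solution, extended to $[0,1]$, depends continuously in $C^2$ on $(\theta,p,q,A,B)$. So the infimum and supremum in $F$ may be taken over $\K$, where they are attained. The {\it restriction} of the configuration to $G'=(p',q')\subseteq G$ is the configuration on $G'$ with boundary values $f(p')$ and $f(q')$.

A {\it gap} of a policy $R$ is a component $G$ of $I\setminus\overline R$, equipped with the boundary values of $g$. By It\^o's formula, $J(\cdot,R)$ is its value on $\overline G$. In particular $\{g>J(\cdot,R)\}$ is open and $\Theta(R)$ is again a policy; no measurable projection theorem is needed. The gaps of $\Theta(R)$ contained in $G$ are the {\it children} of $G$.

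\begin{lemma}\label{lem:child}
Let $G$ be a gap with value $f$, and let $G'$ be a child of $G$. Then $g\le f$ on $G'$, and the configuration of $G'$ is the restriction of that of $G$.
\end{lemma}

\begin{proof}
The interval $G'$ does not meet $\{g>f\}$, so $g\le f$ on $\overline{G'}$. An endpoint of $G'$ is an endpoint of $G$ or a limit of points of $\{g>f\}$. In either case $g=f$ there.
\end{proof}

\section{The Speed of Fixed-Point Iterations}\label{sec:speed}

\subsection{An Upper Bound}
If the tower property held, restriction would not change the value of a configuration. The next lemma bounds the change. For $G=(p,q)$, put $w_G(x):=(x-p)(q-x)$. For a configuration on $G$, put $s(G):=1+|B-A|/|G|$.

\begin{lemma}\label{lem:tower}
Consider a configuration on $G$ with $|A|,|B|\le1$ and value $f$. Let $\tilde f$ be the value of its restriction to $G'=(p',q')$, and let $h:=|G|-|G'|$. Then
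\begin{align}
s(G')&\le(1+2Lh)\,s(G),\label{slope}\\
|\tilde f(x)-f(x)|&\le5L^2s(G)\,\big(w_G(p')+w_G(q')\big)\,\frac{w_{G'}(x)}{|G'|},\qquad x\in G'.\label{tower}
\end{align}
\end{lemma}

\begin{proof}
Write $s=s(G)$, $w=w_G$ and $\tilde w=w_{G'}$. Directly from the definitions,
\begin{equation}\label{w}
w(p')\vee w(q')\le h,\qquad |w[p',q']|\le h,\qquad h|G'|\le w(p')+w(q').
\end{equation}
Let $\ell$ and $\tilde\ell$ be the chords of $f$ over $G$ and $G'$. Set $\phi_\theta(x):=-u_\theta[p,x,q]$ and $\phi:=F(\phi_\theta)$. Then
\[
u_\theta=\ell+w\phi_\theta,\qquad f=\ell+w\phi.
\]
A second divided difference of $u_\theta$ is half the average of $u_\theta''$ over the convex combinations of its three arguments. By Lemma~\ref{lem:ode}(iii), it is bounded by $Ls$ and is $Ls$-Lipschitz in each argument. Thus $\phi_\theta$ and $\phi$ are bounded by $Ls$ and are $Ls$-Lipschitz. If $\chi$ is any of these functions, then
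\[
|(w\chi)[p',q']|=\big|w[p',q']\chi(q')+w(p')\chi[p',q']\big|\le2Lsh.
\]
Taking $\chi=\phi$ gives \eqref{slope}.

Let $v_\theta$ be the solutions for the restricted configuration. The solution $v_\theta-u_\theta$ agrees with $w(\phi-\phi_\theta)$ at $p'$ and $q'$. In absolute value, its boundary values are at most $2Lsh$ and its chord slope is at most $4Lsh$. Hence $|v_\theta''-u_\theta''|\le6L^2sh$, and
\[
\big|v_\theta[p',x,q']-u_\theta[p,x,q]\big|\le3L^2sh+Lsh\le4L^2sh.
\]
Since $v_\theta(x)=\tilde\ell(x)-\tilde w(x)v_\theta[p',x,q']$, applying $F$ yields
\begin{equation}\label{t1}
|\tilde f(x)-\tilde\ell(x)-\tilde w(x)\phi(x)|\le4L^2sh\,\tilde w(x).
\end{equation}

Now fix $x\in G'$ and write $f=\ell+\phi(x)w+E$, where $E(y):=w(y)(\phi(y)-\phi(x))$. The quadratic $\ell+\phi(x)w$ differs from its chord over $G'$ by $\phi(x)\tilde w$, and $E(x)=0$. Therefore
\begin{align}
|f(x)-\tilde\ell(x)-\tilde w(x)\phi(x)|&=\frac{|(q'-x)E(p')+(x-p')E(q')|}{|G'|}\notag\\
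&\le Ls\,\big(w(p')+w(q')\big)\frac{\tilde w(x)}{|G'|}.\label{t2}
\end{align}
Adding \eqref{t1} and \eqref{t2}, and using the last inequality in \eqref{w}, proves \eqref{tower}.
\end{proof}

Restriction keeps boundary values in $[-1,1]$, by Lemma~\ref{lem:ode}(i). Along successive restrictions, the lengths removed add up to at most one. So if $G$ descends from a configuration $G^0$ with boundary values in $[-1,1]$, then \eqref{slope} gives
\begin{equation}\label{slope2}
s(G)\le e^{2L}s(G^0)\le3e^{2L}/|G^0|.
\end{equation}

\begin{proposition}\label{prop:upper}
For every payoff $g$ and policy $R_0$, we have $\sum_{n\ge1}\sqrt{\eps_n}\le16Le^L\sqrt{\|g\|}$.
\end{proposition}

\begin{proof}
By homogeneity we may assume $\|g\|=1$. Gaps from different rounds are regarded as distinct. For a gap $G$ of $R_n$, let $G^0$ be the gap of $R_0$ containing it, and define
\[
\Delta(G):=|G|^{3/2}-\sum_{G'\text{ child of }G}|G'|^{3/2},\qquad
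\Phi_n:=\sum_{G\text{ gap of }R_n}\frac{|G|^{3/2}}{|G^0|^{1/2}}.
\]
Suppose that $y\in\overline G$ belongs to no child of $G=(p,q)$, and put $t=(y-p)/|G|$. The children lie on the two sides of $y$. Superadditivity of the power $3/2$, and $1-\sqrt t\ge(1-t)/2$, give
\begin{equation}\label{drop}
\Delta(G)\ge|G|^{3/2}\big(1-t^{3/2}-(1-t)^{3/2}\big)\ge|G|^{3/2}t(1-t)=|G|^{-1/2}w_G(y).
\end{equation}
In particular $\Delta\ge0$, and $1\ge\Phi_0\ge\Phi_1\ge\cdots\ge0$.

Let $n\ge1$ and $g(x)>J(x,R_n)$. Then $x$ lies in a gap $G'=(p',q')$ of $R_n$, whose parent we call $G$. The points $p',q'$ belong to no child of $G$, and $x$ belongs to no child of $G'$. By \eqref{drop},
\begin{equation}\label{drop2}
w_G(p')+w_G(q')\le2|G|^{1/2}\Delta(G),\qquad w_{G'}(x)\le|G'|^{1/2}\Delta(G').
\end{equation}
We claim that
\begin{equation}\label{drop3}
|G|^{1/2}\,w_{G'}(x)/|G'|\le2\big(\Delta(G)+\Delta(G')\big).
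\end{equation}
If $|G'|\ge|G|/4$, this follows from the second inequality in \eqref{drop2}. Otherwise, \eqref{w} and the first inequality give $\frac34|G||G'|\le2|G|^{1/2}\Delta(G)$. The claim then follows from $w_{G'}(x)\le|G'|^2/4$.

By Lemma~\ref{lem:child}, $g(x)\le J(x,R_{n-1})$. Combining \eqref{tower}, \eqref{slope2}, \eqref{drop2} and \eqref{drop3},
\[
g(x)-J(x,R_n)\le60L^2e^{2L}\,\frac{(\Delta(G)+\Delta(G'))^2}{|G^0|}\le60L^2e^{2L}(\Phi_{n-1}-\Phi_{n+1})^2.
\]
Hence $\sqrt{\eps_n}\le8Le^L(\Phi_{n-1}-\Phi_{n+1})$, and the sum telescopes.
\end{proof}

\subsection{Iterations with Prescribed Residuals}
The lower bounds come from configurations whose value falls, under restriction, at the order permitted by \eqref{tower}.

\begin{definition}\label{def:slow}
A configuration on $(p,q)$ with $|A|,|B|\le1$ is slow if there are $\iota\in\{0,1\}$, $\kappa>0$ and $0<\delta<(q-p)/3$ with the following property. For any $0=a_0<a_1<\cdots<\delta$, the values $f_n$ of its successive restrictions to $G_n:=(p+a_n,\,q-\iota a_n)$ satisfy
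\begin{equation}\label{slow}
f_{n-1}(x)-f_n(x)\ge\kappa\,(a_n-a_{n-1})\dist(x,\partial G_n)
\end{equation}
for all $n\ge1$ and $x\in G_n\setminus(p+\delta,\,q-\iota\delta)$.
\end{definition}

The parameter $\iota$ records whether one endpoint moves or both do.

\begin{proposition}\label{prop:realize}
Suppose that there is a slow configuration on $(p,q)$, and let $R_0:=I\setminus(p,q)$.
\begin{itemize}
\item[(i)] There is $C$ with the following property. For every positive sequence $(\eta_n)_{n\ge0}$ with $\Sigma:=\sum_n\sqrt{\eta_n}<\infty$, some payoff $g$ has $\eps_n=\eta_n$ for all $n\ge0$, and both $\|g\|$ and the Lipschitz constant of $g$ are at most $C\Sigma^2$. If $A,B\ge0$, then $g\ge0$.
\item[(ii)] There is a state $x$ such that, for every sequence $\zeta_n\to0$, some Lipschitz payoff satisfies $J(x,R_n)-J(x,R_*)\ge\zeta_n$ for all $n$.
\end{itemize}
\end{proposition}

\begin{proof}
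Take $(a_n)$ as in Definition~\ref{def:slow}, with limit $a_\infty$. Put $h_n:=a_{n+1}-a_n$ and $h_{-1}:=h_0$, and take any numbers
\begin{equation}\label{adm}
0<e_n\le\kappa h_{n-1}h_n/2,\qquad n\ge0.
\end{equation}
The layer $D_n:=G_n\setminus\overline{G_{n+1}}$ consists of one or two open intervals of length $h_n$. Define
\[
g:=f_n+\frac{2e_n}{h_n}\dist(\cdot,\partial D_n)\ \text{ on }\overline{D_n},\qquad g:=\inf_nf_n\ \text{ on }\bigcap_n\overline{G_n},
\]
and extend $g$ by constants outside $[p,q]$.

The pieces agree where two layers meet, by the definition of restriction. By \eqref{slope2} and Lemma~\ref{lem:ode}(iii), the $f_n$ have a common Lipschitz constant that does not depend on $(a_n)$. By \eqref{slow}, $f_n(p+a_\infty)$ decreases to $g(p+a_\infty)$. Hence $g$ is continuous at $p+a_\infty$, and likewise at $q-a_\infty$ if $\iota=1$. It follows that $g$ is bounded and Lipschitz, with bounds that depend only on the slow configuration and $M$.

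By \eqref{slow} and \eqref{adm}, we have $g\le f_{j-1}\le\cdots\le f_0$ on $\overline{D_j}$ for $j\ge1$. Consequently $g\le f_n$ on $\overline{G_{n+1}}$. On $D_n$, the function $g-f_n$ is positive with maximum $e_n$, and it vanishes on $\partial G_n$. Induction now shows that $G_n$ is the only gap of $R_n$, that $J(\cdot,R_n)=f_n$ there, and that $\eps_n=e_n$.

For (i), choose
\[
h_n:=\frac{\delta(\sqrt{\eta_n}+\sqrt{\eta_{n+1}})}{2\Sigma},\qquad e_n:=\frac{\kappa\delta^2\eta_n}{8\Sigma^2}.
\]
Then $\sum_nh_n<\delta$ and \eqref{adm} holds. Multiplying $g$ by $8\Sigma^2/(\kappa\delta^2)$ leaves the policies unchanged and gives residuals $\eta_n$. If $A,B\ge0$, all $f_n$ are nonnegative, and so is $g$.

For (ii), take a positive sequence $\zeta_n'\ge\zeta_n$ that decreases strictly to zero. Set $a_n:=\frac\delta2(1-\zeta_n'/\zeta_0')$ and $x:=p+\delta$. The solutions $u_\theta$ on $G_n$ are uniformly Lipschitz, so they differ from $g$ by $O(a_\infty-a_n)$ at the endpoints of the gap of $R_*$. The maximum principle gives $f_n(x)\to J(x,R_*)$. Summing \eqref{slow},
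\[
J(x,R_n)-J(x,R_*)\ge\frac{\kappa\delta}{2}(a_\infty-a_n)=\frac{\kappa\delta^2}{4\zeta_0'}\,\zeta_n'.
\]
It remains to rescale $g$.
\end{proof}

\subsection{The Role of Ambiguity Attitude}
We now identify the models that contain a slow configuration. For intermediate $\alpha$, the main term is the covariance in \eqref{cov} below. The same term makes a mixture of exponential discount functions display decreasing impatience; see \cite{EWZ}. Here it competes with an error of the opposite sign, caused by changes in the most favorable prior.

\begin{lemma}\label{lem:interior}
If $0<\alpha<1$ and $\K$ is not a singleton, there is a slow configuration with $p>0$, $A=1$ and $B=0$.
\end{lemma}

\begin{proof}
For $q\in(0,1]$, let $\psi^q_\theta$ solve \eqref{ode} with $\psi(q)=0$ and $\psi'(q)=-1$. By Lemma~\ref{lem:ode}(i), $m_\theta:=-(\psi^q_\theta)'/\psi^q_\theta$ is well defined and positive on $(0,q)$.

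For some $q$, the function $m_\theta$ depends on $\theta$. Otherwise $\psi^q_\theta$ would be independent of $\theta$ on $[0,q]$ for every $q$. For $q<1$, all the equations \eqref{ode} would then share the independent solutions $\psi^q$ and $\psi^1$ on $[0,q]$. As their Wronskian does not vanish, these determine $\beta_\theta$ and $\lambda_\theta$, and $\K$ would be a singleton.

Fix such a $q$. On compact subintervals of $(0,q)$, the family $(m_\theta)_{\theta\in\K}$ is compact in $C^1$. Thus $\underline m:=\min_\theta m_\theta$ is locally Lipschitz. Choose a point $x_0$ of the nonempty open set $\{\underline m<\max_\theta m_\theta\}$ at which $\underline m$ is differentiable. For $x<y<q$, put
\[
P(x,y):=\max_\theta\int_x^ym_\theta,\quad Q(x,y):=\min_\theta\int_x^ym_\theta,\quad k(x,y):=\alpha e^{-P(x,y)}+(1-\alpha)e^{-Q(x,y)}.
\]
The configuration on $(x,q)$ with boundary values $c>0$ and $0$ has value $c\,k(x,\cdot)$.

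There are $\gamma,\mu>0$ and a compact interval $U$ centered at $x_0$ such that $\mu|U|\le\log2$, all $m_\theta\le\mu$ on $U$, and $P(x,y)-Q(x,y)\ge\gamma(y-x)$ for $x<y$ in $U$. Set $\kappa:=\alpha(1-\alpha)\gamma^2/16$. After shrinking $U$, we also have
\begin{equation}\label{flat}
\sup_U|m_\theta'-\underline m'(x_0)|\le2\kappa\quad\text{whenever $\theta$ attains $Q(x,y)$ for some $x<y$ in $U$.}
\end{equation}
Indeed, take minimizers for intervals that shrink to $x_0$. Any $C^1$ limit point $m$ of them satisfies $m\ge\underline m$ and $m(x_0)=\underline m(x_0)$. Hence $m'(x_0)=\underline m'(x_0)$, and \eqref{flat} follows by compactness.

Let $x<y<z$ lie in $U$, with $h_1=y-x$ and $h_2=z-y$. Write $P_i,Q_i$ for the values of $P,Q$ on the two subintervals, and let $\theta_i$ attain $Q_i$. Put $\varrho:=Q(x,z)-Q_1-Q_2\ge0$ and $\varphi:=m_{\theta_2}-m_{\theta_1}$. Testing $Q(x,z)$ with $\theta_2$ and with $\theta_1$ gives $\varrho\le\int_x^y\varphi$ and $\varrho\le-\int_y^z\varphi$. Since $|\varphi'|\le4\kappa$ by \eqref{flat},
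\[
\varrho\Big(\frac1{h_1}+\frac1{h_2}\Big)\le\frac1{h_1}\int_x^y\varphi-\frac1{h_2}\int_y^z\varphi\le2\kappa(h_1+h_2).
\]
That is, $\varrho\le2\kappa h_1h_2$. Also $P(x,z)\le P_1+P_2$, and $e^{-Q_i}-e^{-P_i}\ge\gamma h_i/2$. Therefore
\begin{align}
k(x,z)-k(x,y)k(y,z)&\ge\alpha e^{-P_1-P_2}+(1-\alpha)e^{-Q_1-Q_2}-\varrho-k(x,y)k(y,z)\notag\\
&=\alpha(1-\alpha)(e^{-Q_1}-e^{-P_1})(e^{-Q_2}-e^{-P_2})-\varrho\ \ge\ 2\kappa h_1h_2.\label{cov}
\end{align}

Take $p=x_0$, $\iota=0$, and $0<\delta<(q-p)/3$ with $p+\delta\in U$. Successive restriction gives $f_n=c_nk(p+a_n,\cdot)$, where $c_0=1$ and $c_{n+1}=c_nk(p+a_n,p+a_{n+1})$. Since $c_n\ge e^{-\mu a_n}\ge1/2$, \eqref{cov} implies \eqref{slow}.
\end{proof}

For $\alpha=1$ the covariance vanishes, and the answer depends on the priors. An adversary who may switch priors at any time has the Bellman equation
\begin{equation}\label{hjb}
u''=\max_{\theta\in\K}\,(\beta_\theta u'+\lambda_\theta u).
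\end{equation}
The next condition expresses that switching is of no use in exit problems.

\begin{definition}\label{def:rect}
The set $\Pi$ is exit-rectangular if each solution of \eqref{hjb} on $[0,1]$ solves \eqref{ode} on $[0,1]$ for a single $\theta\in\K$, which may depend on the solution.
\end{definition}

This property can be read off from boundary slopes alone, which is what rules out intermediate speeds. The proof is in Appendix~\ref{app}.

\begin{lemma}\label{lem:rigid}
The following are equivalent.
\begin{itemize}
\item[(a)] $\Pi$ is exit-rectangular.
\item[(b)] In every configuration, some $u_\theta$ with $\theta\in\K$ solves \eqref{hjb} on $[p,q]$.
\item[(c)] In every configuration, some $\theta\in\K$ both minimizes $u_\theta'(p)$ and maximizes $u_\theta'(q)$.
\end{itemize}
\end{lemma}

When (c) fails, selves near the two endpoints fear different priors. A move of either endpoint then lowers the value near the other.

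\begin{lemma}\label{lem:one}
If $\alpha=1$ and $\Pi$ is not exit-rectangular, there is a slow configuration.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:rigid}, (c) fails for some configuration $(p,q,A,B)$, which we scale so that $|A|,|B|\le1$. For a configuration $(p',q',A',B')$ and $x,y\in[p',q']$, define
\[
\Gamma:=\Big(u_\theta[p',x]-\min_\vartheta u_\vartheta[p',x]\Big)+\Big(\max_\vartheta u_\vartheta[y,q']-u_\theta[y,q']\Big).
\]
This is continuous in all its arguments. It is positive for every $\theta\in\K$ at $(p',q',A',B',x,y)=(p,q,A,B,p,q)$. By compactness, there are $\gamma>0$ and a neighborhood of this point on which $\Gamma\ge\gamma$ for all $\theta$. With $f=\min_\vartheta u_\vartheta$, and for $x>p'$ and $y<q'$, this reads
\begin{equation}\label{Gamma}
\frac{u_\theta(x)-f(x)}{x-p'}+\frac{u_\theta(y)-f(y)}{q'-y}\ge\gamma.
\end{equation}

Take $\iota=1$ and write $G_n=(p_n,q_n)$. By \eqref{slope2} and Lemma~\ref{lem:ode}(iii), the boundary values on $G_n$ differ from $A,B$ by $O(\delta)$, uniformly in $n$ and $(a_n)$. So for small $\delta$, \eqref{Gamma} holds on every $G_n$ whenever $x\le p+\delta$ and $y\ge q-\delta$.

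Let $n\ge1$ and $p_n<x\le p+\delta$. Denote the solutions on $G_{n-1}$ by $u_\theta$ and those on $G_n$ by $v_\theta$. Choose $\theta$ with $u_\theta(x)=f_{n-1}(x)$. The solution $u_\theta-v_\theta$ is nonnegative at $p_n$. By \eqref{Gamma} with $y=q_n$, it is at least $\gamma(a_n-a_{n-1})$ at $q_n$.

Let $\chi$ solve \eqref{ode} with $\chi(p_n)=0$ and $\chi'(p_n)=1$. Then $\chi(x)\ge e^{-M}(x-p_n)$ by Lemma~\ref{lem:ode}(i), and $\chi(q_n)$ is bounded in terms of $M$. The maximum principle gives
\[
f_{n-1}(x)-f_n(x)\ge u_\theta(x)-v_\theta(x)\ge\gamma(a_n-a_{n-1})\frac{\chi(x)}{\chi(q_n)}\ge\kappa(a_n-a_{n-1})(x-p_n),
\]
with $\kappa>0$ depending only on $\gamma$ and $M$. The argument near $q$ is symmetric.
\end{proof}

\subsection{The Main Result}
The preceding lemmas cover every model.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold. Consider continuous payoffs and Borel initial policies that contain $I\setminus(0,1)$.
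\begin{itemize}
\item[(i)] Suppose that $\K$ is a singleton, or $\alpha=0$, or $\alpha=1$ and $\Pi$ is exit-rectangular. Then $\Theta(R_0)$ is an equilibrium for every $g$ and $R_0$.
\item[(ii)] In every other case, a positive sequence $(\eta_n)_{n\ge0}$ is the residual sequence of some $g$ and $R_0$ if and only if
\[
\sum_{n\ge0}\sqrt{\eta_n}<\infty.
\]
A single policy $R_0=I\setminus(p,q)$ serves for all such sequences. The payoff can be taken Lipschitz, and also nonnegative if $\alpha<1$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Let $G$ be a gap of $R_0$ with solutions $u_\theta$ and value $f$. Let $G'$ be a child, with solutions $v_\theta$ and value $\tilde f$. By Lemma~\ref{lem:child}, it suffices to show $\tilde f\ge f$ on $G'$.

In the first two cases $f=\max_\theta u_\theta$, and we use the usual policy improvement argument. We have $v_\theta\ge u_\theta$ on $\partial G'$, hence on $G'$, and so $\tilde f\ge f$. In the third case, Lemma~\ref{lem:rigid} provides a $u_\theta$ that solves \eqref{hjb}. By Lemma~\ref{lem:ode}(i), on any subinterval it lies below every solution of \eqref{ode}, for any prior, with the same boundary values. Thus $f=u_\theta$ on $G$ and $\tilde f=v_\theta=u_\theta$ on $G'$.

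(ii) Necessity is Proposition~\ref{prop:upper}. Sufficiency follows from Lemmas~\ref{lem:interior} and~\ref{lem:one} and Proposition~\ref{prop:realize}(i).
\end{proof}

Let $N(\eps)$ be the supremum of $\min\{n:\eps_n\le\eps\}$ over all policies $R_0$ and payoffs with $\|g\|\le1$.

\begin{corollary}\label{cor:N}
In case (i) of Theorem~\ref{thm:main}, $N(\eps)\le1$. In case (ii), there are $c,C>0$, depending on the model, such that
\[
c\,\eps^{-1/2}\le N(\eps)\le C\eps^{-1/2}\qquad\text{for all small }\eps>0.
\]
The lower bound holds already for $1$-Lipschitz payoffs.
\end{corollary}

\begin{proof}
If $\eps_1,\dots,\eps_n>\eps$, Proposition~\ref{prop:upper} gives $n\sqrt\eps\le16Le^L$. Conversely, apply Proposition~\ref{prop:realize}(i) with $\eta_n=2\eps$ for $n<N$ and $\eta_n=2\eps\,4^{N-n-1}$ for $n\ge N$. Here $\Sigma^2=2\eps(N+1)^2$. So the norm and Lipschitz constant of $g$ are at most one for some $N$ of order $\eps^{-1/2}$.
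\end{proof}

\begin{remark}
In case (ii), the values themselves have no rate. By Proposition~\ref{prop:realize}(ii), $J(x,R_n)$ can approach $J(x,R_*)$ more slowly than any prescribed sequence, even though $\sum_n\sqrt{\eps_n}<\infty$. All these lower bounds concern the iteration $\Theta$, and not other ways of finding an equilibrium.
\end{remark}

\section{Application to Real Options Valuation}\label{sec:options}
In Section 4 of \cite{HY}, the underlying asset follows
\begin{equation}\label{gbm}
dX_t=bX_t\,dt+\sigma X_t\,dW_t,\qquad(b,\sigma)\in[\underline b,\overline b]\times[\underline\sigma,\overline\sigma],
\end{equation}
with unknown constants $b,\sigma$ and $\underline\sigma>0$. Assumption~\ref{ass} holds on any compact interval of $(0,\infty)$, and the alternative in Theorem~\ref{thm:main} becomes explicit.

\begin{proposition}
Suppose that the rectangle in \eqref{gbm} is not a point. On any compact interval of $(0,\infty)$ with nonempty interior, case (i) of Theorem~\ref{thm:main} occurs if and only if $\alpha=0$, or $\alpha=1$ and $\underline b=\overline b=r$.
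\end{proposition}

\begin{proof}
We must show that $\Pi$ is exit-rectangular exactly when $\underline b=\overline b=r$. Equation \eqref{hjb} is
\[
u''=\max_{b,\sigma}\frac{2(ru-bxu')}{\sigma^2x^2},
\]
and the question is whether one pair $(b,\sigma)$ attains the maximum along each solution.

Suppose $\underline b<\overline b$. Take the solution with $u(x_0)=1$ and $u'(x_0)=0$ at an interior point. Then $u''(x_0)>0$, so $u'$ changes sign, and the maximizing drift switches from $\overline b$ to $\underline b$.

Suppose $\underline b=\overline b=b$, so that $\underline\sigma<\overline\sigma$. The maximizing volatility is determined by the sign of $v:=ru-bxu'$, and $v'=(r-b)u'-bxu''$. If $b\ne r$, take initial data with $v(x_0)=0$ and $u'(x_0)=1$. Then $v'(x_0)=r-b\ne0$, and the volatility switches. If $b=r$, then $|v'|\le C|v|$. So $v$ vanishes identically or keeps a strict sign, and one volatility is optimal throughout.
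\end{proof}

For a worst-case agent, therefore, a known risk-neutral drift is the only ambiguous specification in \eqref{gbm} under which one round suffices for all payoffs. For $0<\alpha<1$, there is none.

\begin{remark}
Infinitely many rounds can be needed even for the put payoff $(K-x)^+$ and threshold policies on $(0,\infty)$. Let $m_1>m_2$ be the exponents in Section 4 of \cite{HY}, and set
\[
m:=\alpha m_1+(1-\alpha)m_2,\qquad V:=\alpha(1-\alpha)(m_1-m_2)^2,\qquad a^*:=\frac{mK}{1+m}.
\]
By their Lemma 4.2, one round moves a threshold $a<a^*$ to the unique $a'\in(a,K)$ with $(K-a)k(t)=K-a'$. Here $t=\log(a'/a)$ and $k(t)=\alpha e^{-m_1t}+(1-\alpha)e^{-m_2t}$. The same lemma shows that continuation is strictly preferred above the threshold $a^*$, so $t\to0$ as $a\uparrow a^*$. Solving for $a'$ gives
\[
\frac{a'}{K-a'}=\frac{1/k(t)-1}{1-e^{-t}}=m+\frac{m(m+1)-V}{2}\,t+O(t^2).
\]
If $V>m(m+1)$, it follows that $a<a'<a^*$ for all $a<a^*$ close to $a^*$, and the iteration started there never terminates. An example is $\alpha=1/4$, $m_1=17$, $m_2=1$.
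\end{remark}

\section{An Example: No Rate in Higher Dimensions}\label{sec:dim}
Since residuals can be prescribed exactly, we can make separate regions produce their largest residuals in different rounds. In higher dimensions, infinitely many such regions fit into a bounded set. We keep the definitions \eqref{J}--\eqref{res}.

\begin{proposition}\label{prop:dim}
Let $d\ge2$, $r>0$ and $0<\alpha<1$. Let $X=x+(\sigma W^1,W^2,\dots,W^d)$, with an unknown constant $\sigma\in[\underline\sigma,\overline\sigma]$ and $0<\underline\sigma<\overline\sigma$. There is a closed set $R_0\supseteq\R^d\setminus(0,1)^d$ such that every positive sequence $\eta_n\to0$ is the residual sequence of $R_0$ for some continuous payoff $g\ge0$.
\end{proposition}

\begin{proof}
Consider first the one-dimensional model $dX=\sigma\,dW$, $\sigma\in[\underline\sigma,\overline\sigma]$, with discount rate $1$. Let $(p,q)$ be given by Lemma~\ref{lem:interior}. For each $j\ge0$, Proposition~\ref{prop:realize}(i) provides a payoff $g_j\ge0$ with residuals
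\[
\eta^j_j:=\eta_j,\qquad\eta^j_n:=\min\{\eta_n,4^{-n}\eta_j\}\quad(n\ne j),
\]
and $\|g_j\|\le9C\eta_j$. By construction it vanishes on $[q,1]$. Replacing it by a linear function on $[0,p]$, we may also assume $g_j(0)=0$; this does not affect the iteration. Let $G^j_n$ be its gap in round $n$.

Set $\delta_j:=2^{-j-1}$ and $\ell_j^{-2}:=r+(d-1)\pi^2/(2\delta_j^2)$, so that $0<\ell_j<\delta_j/2$. The boxes $Q_j:=[\delta_j,\delta_j+\ell_j]\times[0,\delta_j]^{d-1}$ are disjoint and shrink to the origin. On $Q_j$, define
\[
y:=\frac{x_1-\delta_j}{\ell_j},\qquad S_j(x):=\prod_{i=2}^d\sin\frac{\pi x_i}{\delta_j},\qquad g(x):=g_j(y)S_j(x),
\]
and put $g=0$ elsewhere. As $\eta_j\to0$, $g$ is continuous. Let $Q_{j,n}$ be the open box $\{x\in\operatorname{int}Q_j:y\in G^j_n\}$, and let $R_0:=\R^d\setminus\bigcup_jQ_{j,0}$. This set does not depend on $(\eta_n)$.

We show by induction that $R_n$ is $\R^d\setminus\bigcup_jQ_{j,n}$ with finitely many cross-sections $\{y=\text{const}\}$ of each box removed. Suppose this holds for $n$. Every point outside $\bigcup_jQ_{j,n}$ is the center of a half-ball contained in $R_n$ up to a Lebesgue-null set. By Blumenthal's zero-one law, $\rho_{R_n}=0$ a.s.\ from such a point, so $J(\cdot,R_n)=g$ there. From a point of $Q_{j,n}$, the strong Markov property shows that $\rho_{R_n}$ is a.s.\ the exit time of that box. Moreover,
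\[
\Big(\frac{\sigma^2}2\partial_1^2+\frac12\sum_{i\ge2}\partial_i^2-r\Big)\big(u(y)S_j(x)\big)=\ell_j^{-2}\Big(\frac{\sigma^2}2u''(y)-u(y)\Big)S_j(x).
\]
By It\^o's formula and the homogeneity of $F$, $J(\cdot,R_n)$ on $Q_{j,n}$ is $S_j$ times the one-dimensional value of $G^j_n$. Since $S_j>0$ there, one round acts on this box exactly as it acts on $G_n^j$, which completes the induction. Finally $\max S_j=1$, so $\eps_n=\sup_j\eta^j_n=\eta_n$.
\end{proof}

\begin{remark}
The bounded interval in Proposition~\ref{prop:upper} is needed as well. Construct the $g_j$ above with $\eta_n\equiv1$, and translate $g_j$ and its initial gap to $[j,j+1]\subset\R$. The resulting payoff is bounded and Lipschitz, and $\eps_n=1$ for all $n$. In the full generality of Theorem 3.1 of \cite{HY}, the residuals need not tend to zero.
\end{remark}

\appendix
\section{Proof of Lemma~\ref{lem:rigid}}\label{app}
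For initial data $e=(p,A,s)$ with $p\in[0,1]$, put $|e|:=|A|+|s|$. Let $y_\theta(\cdot;e)$ and $Z(\cdot;e)$ be the solutions on $[0,1]$ of \eqref{ode} and \eqref{hjb} with value $A$ and slope $s$ at $p$. Both equations are globally Lipschitz in $(u,u')$. Set
\[
Y(\cdot;e):=\max_{\theta\in\K}y_\theta(\cdot;e).
\]
By Lemma~\ref{lem:ode}(i), $Z-y_\theta$ is nondecreasing to the right of $p$ and nonincreasing to its left. In particular $Z\ge Y$.

In a configuration $(p,q,A,B)$, the same lemma shows that $y_\theta(q;e)-B$ has the sign of $s-u_\theta'(p)$. Hence
\begin{equation}\label{shoot1}
Y(q;(p,A,s))=B\iff s=\min_\theta u_\theta'(p).
\end{equation}
Symmetrically,
\begin{equation}\label{shoot2}
Y(p;(q,B,s))=A\iff s=\max_\theta u_\theta'(q).
\end{equation}

\begin{proof}[Proof that (a) implies (b)]
Take $e=(p,A,\min_\theta u'_\theta(p))$. By (a), $Z(\cdot;e)=y_\theta(\cdot;e)$ for some $\theta$. As $Z\ge Y\ge y_\theta$, \eqref{shoot1} gives $Z(q;e)=B$. Thus $u_\theta=Z(\cdot;e)$.
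\end{proof}

\begin{proof}[Proof that (b) implies (c)]
If $u_\theta$ solves \eqref{hjb}, then $u_\theta\le u_\vartheta$ on $[p,q]$ for all $\vartheta$, by Lemma~\ref{lem:ode}(i). Equality holds at $p$ and $q$, and comparing slopes there gives (c).
\end{proof}

\begin{proof}[Proof that (c) implies (a)]
We show $Y=Z$ by a singular Gronwall argument, of the kind used in Nagumo's uniqueness theorem. Below, $C$ depends only on $M$ and may change from line to line. For $0<t\le1$, let $\omega(t)$ be the least constant such that
\[
Z(x;e)-Y(x;e)\le\omega(t)|e|\qquad\text{for all $e=(p,A,s)$ and $x\in[0,1]$ with $|x-p|\le t$.}
\]
If $\theta$ attains the maximum in \eqref{hjb} at $e$, then $Z$ and $y_\theta$ agree to second order at $p$. Their second derivatives are $C|e|$-Lipschitz. Therefore
\begin{equation}\label{cubic}
\omega(t)\le Ct^3.
\end{equation}

Fix $e=(p,A,s)$, and let $q\in(p,1)$ be a point at which the Lipschitz function $Y=Y(\cdot;e)$ is differentiable. Write $t=q-p$. Let $\theta$ be given by (c) for the configuration $(p,q,A,Y(q))$. By \eqref{shoot1}, $u_\theta'(p)=s$, so $u_\theta=y_\theta(\cdot;e)$. This function touches $Y$ from below at $q$, whence $u_\theta'(q)=Y'(q)$.

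Put $e':=(q,Y(q),Y'(q))$. These are the value and slope of $y_\theta(\cdot;e)$ at $q$, so $|e'|\le(1+Ct)|e|$. Since $\theta$ also maximizes the slope at $q$, \eqref{shoot2} gives $Y(p;e')=A$. Consequently $z:=Z(\cdot;e)-Z(\cdot;e')$ satisfies
\[
|z(p)|=Z(p;e')-Y(p;e')\le\omega(t)|e'|,\qquad|z(q)|=Z(q;e)-Y(q;e)\le\omega(t)|e|.
\]
The right side of \eqref{hjb} is $M$-Lipschitz in each of $u$ and $u'$, and nondecreasing in $u$. Taking difference quotients, we get $z''=\beta z'+\lambda z$ with measurable $|\beta|\le M$ and $0\le\lambda\le M$. Lemma~\ref{lem:ode}(ii) then yields
\[
(Z-Y)'(q;e)=z'(q)\le(1+Ct)\,\frac{|z(p)|+|z(q)|}{t}\le\Big(\frac2t+C\Big)\omega(t)|e|.
\]
This holds for almost every $q>p$, and the mirror estimate holds to the left of $p$. Integrating,
\[
\omega(t)\le\Omega(t):=\int_0^t\Big(\frac2\tau+C\Big)\omega(\tau)\,d\tau.
\]
Thus $\Omega'\le(2/t+C)\Omega$ almost everywhere, so $t^{-2}e^{-Ct}\Omega(t)$ is nonincreasing. By \eqref{cubic}, it tends to zero as $t\downarrow0$. Hence $\omega\equiv0$, and $Y=Z$.

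Finally, any solution of \eqref{hjb} is $Z(\cdot;e)$ for some data $e$ at $p=0$. Choose $\theta$ with $y_\theta(1;e)=Y(1;e)=Z(1;e)$. The function $Z-y_\theta$ is nondecreasing and vanishes at $0$ and $1$, so $Z=y_\theta$ on $[0,1]$.
\end{proof}

\end{document}
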